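# Universality and undecidability in optimal switching among several Brownian motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller has $d$ independent Brownian motions, each absorbed at the ends of an interval, and decides at every instant which of them to run. The resulting process is stopped on the boundary of a cube, where a payoff $f$ is collected. For $d=2$ and strongly concave data, Mandelbaum, Shepp and Vanderbei solved this problem explicitly. We study higher dimensions when $f$ is a polynomial with rational coefficients, not assumed concave. With $k+6$ Brownian motions and $f\le 0$, the rational $k$-dimensional sections of the zero set of the value function are exactly the effectively closed sets. Each of these is also a section of a control set. For $d\ge5$, no algorithm decides from $f$ and a rational point whether a given Brownian motion may optimally be run there. For $d\ge8$, none decides whether an optimal control exists. We also give an example with $d=3$ whose value function has infinitely many isolated zeros on a segment, and a family with $d=4$ in which an optimal control exists at the origin exactly when two integer exponents are multiplicatively dependent.

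## 1. Introduction

Let $B^1,\dots,B^d$ be independent Brownian motions on $[-1,1]$, absorbed at the endpoints, with completed natural filtrations $\mathcal F^i$. For $s\in\mathbb R_+^d$ put $\mathcal F_s=\bigvee_i\mathcal F^i_{s_i}$. A *switching strategy* is a process $T=(T_1,\dots,T_d)$ with nondecreasing components such that

$$T(0)=0,\qquad T_1(t)+\dots+T_d(t)=t,\tag{1.1}$$

$$\{T(t)\le s\}\in\mathcal F_s\quad\text{for all } s,t.\tag{1.2}$$

The switched process $X^T(t)=(B^i_{T_i(t)})_{i\le d}$ moves in $D=[-1,1]^d$. A *control* is a strategy together with a finite stopping time $\tau$ of $(\mathcal F_{T(t)})$ such that $X^T(\tau)\in\partial D$. The process may move along the boundary before it is stopped. Let $f$ be a continuous payoff.

**Problem.** Find the value function

$$v(x)=\sup_{T,\tau}E_xf(X^T(\tau))\tag{1.3}$$

and a control that attains it.

The $i$th *control set* $C_i$ consists of the interior points $x$ such that $v$ is affine on an open segment through $x$ in direction $i$. These are the points from which $B^i$ can be run for a while without loss.

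Mandelbaum, Shepp and Vanderbei [12] solved the problem for $d=2$ when $f$ is linear or strongly concave on each edge. For polynomial data of this kind, the regions in their solution are bounded by finitely many algebraic arcs, and $v$ is obtained from algebraic functions by one integration. Vanderbei [20] solved two special classes of payoffs in every dimension. Related problems with a running cost were solved by Jacka, Warren and Windridge [8] and Gross [7]. Optimal strategies are known to exist for two-armed bandits under general hypotheses (see Dalang [5]), and were constructed for diffusion bandits by Mandelbaum [11].

This raises the question of whether there is an explicit theory for more than two Brownian motions. For general polynomial payoffs we show that there is none. Formulas of the type found in [12] fail when $d=3$, optimal controls can fail to exist when $d=4$, and membership in a control set is undecidable when $d=5$. The main result, Theorem 4, shows that computability is the only restriction on the sections of the zero set of $v$, once six more Brownian motions than the dimension of the section are available.

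Our payoffs have the form $-P$ with $P\ge0$. We place the zeros of $P$ so that a process which is to end at one of them must follow a maze of segments parallel to the axes, like the finite mazes of [12]. The frozen coordinates store a number, and the turns of the maze compute with it.

Several ingredients are borrowed. Sets reachable by such martingales were studied by Aumann and Hart [1]. Their connection with empty orthants comes from the theory of separately convex hulls [18, 13], and Matoušek and Plecháč [13] give an algorithm for the hull of a finite set. We use Minsky's encoding of registers by prime powers [14] and the idea of alternation [3]. For computation by low-dimensional maps see [15, 9]. Undecidability is familiar in control problems whose dynamics are part of the input [2]. Here the dynamics are fixed, and only a terminal payoff is chosen. Our obstruction to existence is of Tsirelson's type [19], which Cox and Robinson [4] met in another problem of martingale control.

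## 2. The main results

All proofs are in Section 3. A function is *separately concave* if it is concave in each coordinate. We first record that $v$ can always be approximated, so the later results concern exact solution.

**Proposition 1.** *The value function is continuous and separately concave. If $f$ is a polynomial with rational coefficients, $v$ can be computed to any prescribed uniform accuracy.*

### 2.1. Three Brownian motions

**Proposition 2.** *Let $d=3$ and*

$$f=-(3-x-y-z)\,[(1+x)^2+(y-z)^2]\,[(1+y)^2+(x-2z)^2]\,[(1+z)^2+(x-y)^2].$$

*For $0<t<1$, we have $v(t,t,t)=0$ if and only if $t$ is a power of $1/2$.*

**Remark.** Consider functions built from polynomials by finitely many algebraic operations, case distinctions, exponentials, logarithms and integrations of continuous functions of one variable. They are definable in an o-minimal structure [17], so their zero sets on a segment have finitely many components. The solution in [12] for polynomial data is of this kind. The function in Proposition 2 is not.

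### 2.2. Four Brownian motions

For odd $p\ge3$ put

$$\begin{aligned}P_p(x,y,z,u)={}&[(1+y)^2+(x-u)^2+(z-u)^2]\\&\times[(1+z)^2+(x-u)^2+(y^p-u)^2]\\&\times[(1+u)^2+(y-z)^2+(x-y^p)^2].\end{aligned}$$

**Theorem 3.** *Let $d=4$, let $p,q\ge3$ be odd, and let*

$$f=-(3-y-z-u)\,P_p(x,y,z,u)\,P_q(-x,z,y,u).\tag{2.1}$$

*Then $v(0)=0$. An optimal control from the origin exists if and only if $\log p/\log q$ is rational.*

**Example.** There is an optimal control for $(p,q)=(3,9)$ and none for $(3,5)$.

### 2.3. Five or more Brownian motions

A set $E\subset[0,1]^k$ is *effectively closed* if an algorithm lists open boxes with rational vertices whose union meets $[0,1]^k$ in exactly the complement of $E$. By a *rational section* we mean a one-to-one affine map $\gamma$, with rational coefficients, from $[0,1]^k$ into the interior of $D$.

**Theorem 4.** *Let $k\ge1$ and $d\ge k+6$. For $E\subset[0,1]^k$ the following are equivalent.*

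*(i) $E$ is effectively closed.*

*(ii) $E=\{\xi:v(\gamma(\xi))=0\}$ for some rational section $\gamma$ and some polynomial payoff $f\le0$ with rational coefficients.*

*Every such set can also be written as $\{\xi:\gamma(\xi)\in C_1\}$ for some $f$ and $\gamma$ of the same kind.*

**Examples.** With seven Brownian motions, a control set can meet a segment in the Cantor set. It can also meet a segment in

$$\{0\}\cup\{1/m:\text{the } m\text{th Turing machine never halts}\},$$

so a single polynomial can have an undecidable control set. With eight, a plane section of a control set can be a copy of the Mandelbrot set.

**Theorem 5.** *Take as input a polynomial payoff with rational coefficients and a rational interior point $x$.*

*(i) For each $d\ge5$, no algorithm decides whether $x\in C_1$, and none decides whether $v(x)=0$.*

*(ii) For each $d\ge8$, no algorithm decides whether an optimal control from $x$ exists.*

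**Remarks.** (i) In Theorems 4 and 5(i), one Brownian motion serves only to reach the boundary. If the polynomial may also be collected in the interior, that Brownian motion can be omitted.

(ii) Our payoffs are specially constructed and are not concave on the faces. We make no claim about generic or concave polynomials. We also do not know whether Theorem 5(i) holds for $d=3$ or $d=4$.

## 3. Proofs

Call a continuous martingale $X$ in $D$ *admissible* if its coordinates are pairwise orthogonal. It may be defined on any filtered space satisfying the usual conditions, and it has a limit $X_\infty$.

The optional sampling theorem holds for multiparameter martingales at bounded stopping points [10]. Applied to $B^i_{s_i}$ and $B^i_{s_i}B^j_{s_j}$, $i\ne j$, it shows that switched processes, stopped or not, are admissible. By Itô's formula and mollification, $w(X)$ is a supermartingale whenever $X$ is admissible and $w$ is continuous and separately concave.

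**Proof of Proposition 1.** Take a grid in $D$ of mesh $h$. Consider the finite decision problem in which one either runs an unabsorbed coordinate to a neighboring grid level or, on $\partial D$, stops. Every policy has expected duration at most $d$. The value $w_h$ is the least function that is concave along grid lines and dominates $f$ at the boundary grid points. It is found by linear programming.

Interpolate $w_h$ multilinearly. The result is separately concave and is at least $f-\omega_h$ on $\partial D$, where $\omega_h$ is the largest oscillation of $f$ on a boundary cell. Hence

$$Ef(X_\infty)\le w_h(x)+\omega_h\tag{3.1}$$

for every admissible $X$ from $x$ that ends on $\partial D$. On the other hand, $w_h(x)$ is earned by running each coordinate to the grid and then using an optimal grid policy. Thus $w_h\le v\le w_h+\omega_h$, which gives all the assertions. □

The grid controls just used have $\sum_i d\langle X_i\rangle_t\le dt$ and $E\tau\le d$. The joint laws of their stopped paths and stopping times are therefore tight. Any limit is an admissible martingale that ends on $\partial D$ and earns $v(x)$. By (3.1), none earns more.

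From now on $f=-P$, where $P\ge0$, and $K$ is the zero set of $P$ in $D$. Call a point *good* if $v$ vanishes there. Call an admissible martingale *successful* if it ends in $K\cap\partial D$ almost surely. We have shown that a point is good exactly when a successful martingale starts there. Since $v(X)$ is a supermartingale, a successful martingale visits only good points.

An *orthant* is an intersection of open half-spaces $\{x_i>a_i\}$ or $\{x_i<a_i\}$ in distinct coordinates. Some coordinates may be unrestricted.

**Lemma 6.** *Let $X$ be admissible and let $\sigma\le\rho\le\infty$ be stopping times.*

*(i) If $Q$ is an orthant and $X_\rho\notin Q$ a.s., then $X$ avoids $Q$ up to time $\rho$.*

*(ii) Let $\ell$ be affine. If $\ell(X_\sigma)=0$ and $\ell(X)\ge0$ on $[\sigma,\rho]$, then every coordinate that occurs in $\ell$ is constant on $[\sigma,\rho]$.*

**Proof.** Let $\phi_Q$ be the product of the functions $(\pm(x_i-a_i))^+$ that define $Q$. It is separately convex, so $\phi_Q(X)$ is a nonnegative submartingale that vanishes at $\rho$. This gives (i). In (ii), the martingale $\ell(X)$ must be constant. Its quadratic variation is a positive combination of those of the coordinates that occur in it. □

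Part (i) has the following consequence. Suppose that an inequality

$$x_i\le\max_{j\ne i}g_j(x_j),\qquad g_j\text{ continuous and monotone},\tag{3.2}$$

holds on $K$. Then it holds at every good point, because a point that violates it lies in an orthant of such points.

We use part (ii) locally. Let $A$ be a subspace obtained by fixing some coordinates, and let $U$ be relatively open in $A$. Suppose that near each point of $U$ the process obeys inequalities which freeze these coordinates by (ii). Then, once in $U$, it cannot leave $A$ before it leaves $U$. To see this, apply (ii) at the first time of leaving $A$.

Finally, suppose that a successful martingale is confined to a line until it reaches a point $b$. Suppose also that all points of $K$ available before then lie strictly on the other side of its starting point. Since its mean is constant, it reaches $b$ with positive probability, and so $b$ is good.

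### 3.1. Three Brownian motions

**Proof of Proposition 2.** The set $K$ consists of $(1,1,1)$ and the points of $D$ of the forms $(-1,s,s)$, $(2s,-1,s)$ and $(s,s,-1)$. On $K$, and hence at all good points,

$$z\le\max(y,x/2),\qquad x\le\max(y,2z),\qquad y\le\max(x,z).$$

Start a successful martingale at $(t,t,t)$, where $0<t<1$. The first inequality freezes $y$ and $z$ until $x=2t$. The only point of $K$ on this line is $(-1,t,t)$. Hence $2t\le1$ and $(2t,t,t)$ is good.

From there, the second inequality freezes $x$ and $z$ until $y=2t$. The third then freezes $x$ and $y$ until $z=2t$. So $(2t,2t,2t)$ is good.

Conversely, if $2t\le1$, these three moves end either in $K$ or at $(2t,2t,2t)$. Thus $(t,t,t)$ is good exactly when repeated doubling takes $t$ to $1$. □

### 3.2. Four Brownian motions

For the payoff (2.1), $K$ consists of the edge $y=z=u=1$ and six curves, with $-1\le s\le1$:

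$$\begin{array}{lll}(s,-1,s,s),&(s^p,s,-1,s^p),&(s^p,s,s,-1),\\(-s,s,-1,s),&(-s^q,-1,s,s^q),&(-s^q,s,s,-1).\end{array}$$

The *mirror image* of a set or statement is obtained by replacing $(x,y,z,p,q)$ with $(-x,z,y,q,p)$. The following inequalities and their mirror images hold on $K$:

$$\begin{aligned}&\text{(a)}\ \ u\le\max(z,-x,y^p),&&\text{(b)}\ \ y\le\max(z,u,x^{1/p}),\\&\text{(c)}\ \ x\le\max(u,z^p,-y),&&\text{(d)}\ \ x\le\max(u,y^p,-z),\\&\text{(e)}\ \ u\le\max(y,y^p,z,z^q).\end{aligned}\tag{3.3}$$

Indeed, on the edge every right side equals $1$. On the curves, the left side is $-1$ or equals a term on the right, except for (c) and (d) on the second row. There $x\le0$ and the right side is nonnegative if $s\ge0$, while $x\le\min(-y,-z)$ if $s<0$. All these inequalities have the form (3.2).

For $0<t<1$ define

$$\begin{aligned}M^0_t&=\{y=z=t,\ u<t\},&M^1_t&=\{y=z=u=t,\ |x|<t\},\\M^2_t&=\{x=z=u=t,\ y<t^{1/p}\},&M^3_t&=\{x=u=t,\ y=t^{1/p},\ z<y\}.\end{aligned}$$

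The *cycle at level $t$* passes through $M^0_t$ until $u=t$, and then through $M^1_t$ until $|x|=t$. If $x=t$, it continues through $M^2_t$ and $M^3_t$ and enters the cycle at level $t^{1/p}$. If $x=-t$, it passes through their mirror images and enters the cycle at level $t^{1/q}$.

The *cycle rule* runs $u,x,y,z$, respectively, on the four sets, and acts symmetrically on the mirror images. Started in $M^1_t$, it either is absorbed on one of the six curves or converges in finite time to the edge $y=z=u=1$. In both cases it earns $0$.

**Lemma 7.** *Let $Y,Z$ be two coordinates of an admissible martingale. Almost surely there is no interval $[a,b]$, $a<b$, such that $Y_a=Z_a=0$ and $Y,Z>0$ on $(a,b]$.*

**Proof.** The expected number of upcrossings of $[0,\varepsilon]$ by $Y+Z$ is at most $2/\varepsilon$. When one is completed, $YZ\le\varepsilon^2$. The martingale $YZ$ then reaches $\delta>\varepsilon^2$ without first being nonpositive with probability at most $\varepsilon^2/\delta$. So the probability of an interval as described, on which $YZ$ reaches $\delta$, is at most $2\varepsilon/\delta$. Let $\varepsilon\to0$ and then $\delta\to0$. □

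**Lemma 8.** *Let $X$ be admissible, start at the origin, and obey (3.3) and its mirror image at all times. Let $\rho$ be the time at which it leaves the origin. On $\{\rho<\infty\}$, it follows the cycles from time $\rho$ until it hits $\partial D$, and their levels accumulate at $0$.*

**Proof.** We first check that the fixed coordinates are frozen on each $M^j_t$.

- Near a point of $M^0_t$, (b) gives $y\le z$ if $x<t^p$, and its mirror image gives $z\le y$ if $x>-t^q$. One of these always applies. Moreover, $|x|<t$ by (c) and its mirror image.
- Near $M^1_t$, (a) and its mirror image give $u\le z$ and $u\le y$.
- Near $M^2_t$, (a) gives $u\le z$ and (d) gives $x\le u$.
- Near $M^3_t$, (c) gives $x\le u$, which freezes $x$ and $u$. Then (b) gives $y\le t^{1/p}$.

Thus a process that is in one of these sets, or a mirror image, at a stopping time follows the cycles from then on.

Next consider a point that obeys the inequalities and has $z\le0<y<1$. By (e), $u\le y$. By (b), either $u=y$ or $x\ge y^p$. In the first case, (a) and the mirror image of (d) give $-x=u$, so the point is in the mirror image of $M^2_y$. In the second, (c) and (a) give $y^p\le x\le u\le y^p$, so it is in $M^3_{y^p}$. The case $y\le0<z<1$ is symmetric.

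Until $\max(y,z)$ becomes positive, $y$ and $z$ are nonpositive martingales from $0$, and hence vanish. Then $u=0$ by (e) and Lemma 6(ii), and $x=0$ by (c) and its mirror image. Therefore $\rho=\inf\{t:\max(y,z)>0\}$.

Let $\theta_n$ be the hitting time of $\{\min(y,z)\le0,\ \max(y,z)\ge1/n\}$. If $\lim\theta_n>\rho$, then just after $\rho$ the positivity of one of $y,z$ implies that of both, contrary to Lemma 7. Hence $\theta_n\downarrow\rho$ on $\{\rho<\infty\}$. For large $n$, the process follows the cycles from $\theta_n$ on. Since $\max(y,z)\ge t$ throughout the cycle at level $t$, the levels accumulate at $0$. □

Let $\operatorname{sg}(t)$ be the sign of $B^1$ when it first leaves $(-t,t)$. A *chain* is a set $\{t_n:n\in\mathbb Z\}\subset(0,1)$ such that

$$t_{n+1}=\begin{cases}t_n^{1/p},&\operatorname{sg}(t_n)=+,\\t_n^{1/q},&\operatorname{sg}(t_n)=-.\end{cases}\tag{3.4}$$

If the process in Lemma 8 is a switched process, then $|x|$ first equals $t$ during the cycle at level $t$. Its levels, continued forward by (3.4), therefore form a chain.

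Let $S_i^\delta$ be the exit time of $B^i$ from $(-\delta,\delta)$, and put $\mathcal H_\delta=\bigvee_{i\le4}\mathcal F^i_{S_i^\delta}$. Call a random chain, defined on an event $A$, *adapted* if $A$ and the part of the chain below $\delta$ are $\mathcal H_\delta$-measurable for every $\delta$.

The chain of a switched process is adapted. Indeed, (1.2) gives

$$\{T(t)\le s\}\cap\{s_i<S_i^\delta\text{ for all }i\}\in\mathcal H_\delta.$$

Hence the path is $\mathcal H_\delta$-measurable for as long as $T_i<S_i^\delta$ for all $i$. This initial piece, together with the signs below $\delta$, determines the chain below $\delta$.

**Lemma 9.** *If $\log p/\log q$ is irrational, there is no adapted chain on an event of positive probability. This remains true if further independent Brownian paths are included in every $\mathcal H_\delta$.*

**Proof.** Conditioning on the further paths reduces the second assertion to the first. By the zero-one law, we may suppose that the chain is defined almost surely.

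Use the coordinate $\lambda=\log\log(1/t)$, in which the chain moves down by steps $\log p$ and $\log q$. Let $L$ be the larger step, and let $V_N$ be the largest point of the chain not exceeding $N$. Then $V_N$ is $\mathcal H_{\delta_N}$-measurable, where $\delta_N=\exp(-e^N)$.

Let $\lambda<\lambda'$ correspond to $t>t'$. Given $B^1$ up to its exit from $(-t',t')$, each value of $\operatorname{sg}(t)$ has probability at most $\frac12(1+t'/t)$. Also $t'/t\le\exp\{-e^\lambda(\lambda'-\lambda)\}$. Multiplying these bounds gives an absolute constant $C$ with the following property.

> (∗) Suppose signs are read at adaptively chosen decreasing sites $\lambda\ge1$, at most two in any unit interval, and each site $\lambda$ lies at least $\lambda^{-2}$ below the previous one. Then every sequence of outcomes has at most $C$ times its probability under fair coin tossing.

The first sign read costs at most a factor $2$.

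Blackwell's theorem [6] says that for a random walk with positive nonarithmetic steps of mean $m$, the expected number of visits to $a+I$ tends to $|I|/m$ as $a\to\infty$, for every interval $I$. Apply (∗) to the chain between $V_{N'}$ and $V_N$, and let $N'\to\infty$. It follows that the variables $V_N$, $N\ge1$, have densities with a common bound.

Let $\mathcal K_N$ be generated by the four paths $B^i(S_i^{\delta_N}+\cdot)$. These $\sigma$-fields increase to the whole Brownian $\sigma$-field. Take two copies of the system that are conditionally independent given $\mathcal K_N$. By martingale convergence, for fixed $M$,

$$V_M-V_M'\to0\quad\text{in probability as }N\to\infty.\tag{3.5}$$

Given the four exit positions, $V_N$ and $V'_N$ are independent and have bounded densities on $(N-L,N]$. Below $N$, the two chains use the same signs.

Take $M>L+1$. Say that the chains *clash* if they have points $\lambda\le\lambda'$, one from each, in $[M-L,N]$ with $\lambda'-\lambda\le\lambda^{-2}$. Expose the chains by always advancing the higher one. A clash is then visible in the two current positions, and until it occurs (∗) applies. So its probability is at most $C$ times the probability of a clash between two walks driven by independent fair coins.

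For those walks, the expected number of points per unit length is bounded, uniformly in $N$, because their initial densities are bounded. The expected number of clashing pairs is thus at most a constant times $\int_{M-L}^\infty\lambda^{-2}\,d\lambda$.

Choose $M$ so that a clash has probability at most $1/2$ for every $N$. By (3.5), its probability tends to $1$. This is a contradiction. □

**Proof of Theorem 3.** Run $y,z,u$ in turn up to $\varepsilon$, stopping if one is absorbed. This succeeds with probability $(1+\varepsilon)^{-3}$, and the cycle rule then earns $0$. Hence $v(0)=0$.

An optimal control gives a successful martingale and, by Lemma 8, an adapted chain. Lemma 9 excludes this in the irrational case.

Now let $\log p=ah$ and $\log q=bh$ with $a,b$ coprime integers. We construct a chain on the sites $\lambda\in h\mathbb Z$ by coupling from the past [16]. Every large integer is a sum of $a$'s and $b$'s. Two walkers obeying (3.4) can therefore be led to a common site by prescribing the signs along their routes, which are disjoint until they meet. Merge in turn the walkers that start from $\max(a,b)$ consecutive sites. This gives a pattern of signs on a finite block that makes all walkers entering the block from above leave it together.

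At sites $\lambda\ge0$, the conditional probability of either sign, given all higher signs, is bounded below. So the pattern almost surely occurs arbitrarily high up. Consequently there is exactly one chain in $h\mathbb Z$, and its part above any site is determined by the signs above that site.

Apply the cycle rule along this chain. The resulting path $T$ is a staircase whose corners are vectors of hitting times, and these tend to $0$ as the levels do. Its part within $[0,s]$ is determined by $\mathcal F_s$. It is therefore a switching strategy, and it earns $0$. □

### 3.3. Five or more Brownian motions

A *flowchart* is a finite directed graph in which each arc carries a closed interval $I\subset[0,1]$, its domain, and a one-to-one fractional linear map $F:I\to[0,1]$. A *state* is a node together with a number $\eta\in[0,1]$. The state $(j,F(\eta))$ is a *successor* of $(i,\eta)$ if an arc from $i$ to $j$ carries $F$ and has $\eta$ in its domain.

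Some nodes are *forks*. A fork has exactly two outgoing arcs, each carrying the identity on $[0,1]$. The other nodes are *ordinary*.

A set $W$ of states is *viable* if each of its states at an ordinary node has some successor in $W$, and each of its states at a fork has both successors in $W$. A state *survives* if it belongs to a viable set.

All data are rational, except that an identity arc may have domain $[\xi_l,1]$ or $[\frac12,\xi_l]$, where $\xi\in(\frac12,1)^k$ is a parameter.

In the next proposition the payoff depends on four coordinates, and a fifth is available for reaching the boundary. We suppress the fifth, so that a successful martingale may end anywhere in $K$. We also allow any rational box in place of the cube, since rescaling the coordinates does not affect admissibility.

**Proposition 10.** *Given a flowchart and a rational initial state, one can effectively construct a box in $\mathbb R^4$, a rational interior point $x^0$, and a polynomial $P(x,\xi)\ge0$ with rational coefficients, such that for each $\xi$:*

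*(i) $x^0-\varepsilon e_1$ is good for $0\le\varepsilon\le1$;*

*(ii) for $0<\varepsilon\le1$, the point $x^0+\varepsilon e_1$ is good if and only if the initial state survives. In that case a switching strategy from this point reaches $K$ almost surely.*

**Proof.** *Layout.* Delete the nodes that cannot be reached in the graph. Add a starting node with no incoming arcs and an identity arc to the initial node. Insert ordinary nodes and identity arcs so that each node has at most two incoming arcs, and a node with two is ordinary and has one outgoing arc.

Now replace each arc by a path of four arcs, of which the first carries the given map and the others the identity. Survival is unaffected. The graph is bipartite, and no new node is adjacent to two old ones.

We can therefore number the nodes $0,\dots,n$, with $0$ the starting node, so that the following hold.

- An ordinary node has at most one *lower* predecessor, numbered below all its successors, at most one *upper* predecessor, numbered above them, and no other predecessor.
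- An ordinary node with several outgoing arcs has only a lower predecessor.
- The predecessor of a fork is numbered between its two successors.

Note that all successors of a node with several outgoing arcs are ordinary.

Identify the state $(i,\eta)$ with the number $6i+\eta$, and put

$$J_i=[6i,6i+1],\quad J_i^-=[6i-2,6i-1],\quad J_i^+=[6i+2,6i+3],\quad \hat J_i=[6i-2,6i+3].$$

The box is $[-3,6n+4]^4$. Assign the pair $(x_1,x_2)$ to the class of the bipartition that contains node $0$, and $(x_3,x_4)$ to the other class.

For a state $s$, let $\Pi_s$ be the plane in which the pair assigned to $s$ equals $(s,s)$. Write $(y,z)$ for the other pair. If $s$ is a successor of $r$, let $\langle r,s\rangle$ be the common point of $\Pi_r$ and $\Pi_s$. It appears as $(r,r)$ in $\Pi_s$ and as $(s,s)$ in $\Pi_r$. Put $x^0=\langle r_0,s_0\rangle$, where $r_0$ is the starting state and $s_0$ is its successor.

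*The zero set.* The set $K$ consists of $x^0$ and the following points of the planes $\Pi_s$, which we call *feet*. An interval in the table stands for one or two numbers in that interval, specified below.

| Node of $s$ | Entry foot | Exit foot |
|---|---|---|
| Ordinary, lower predecessor $j$ | $(J_j^-,\,r)$ | $(r',\,J_j^-)$ |
| Ordinary, upper predecessor $j$ | $(r,\,J_j^+)$ | $(J_j^+,\,r')$ |
| Fork, predecessor $j$ | $(J_j^-,\,r)$ | $(J_l^+,\,r'')$ |

An entry foot is present when $s$ is the successor of some $r\in J_j$, which is then unique. In the first two rows there is an exit foot for each successor $r'$ of $s$. In the third row, $r''<r'$ are the two successors of $s$, and $r'\in J_l$. Entry feet lie above the diagonal $z=y$, and exit feet lie below it.

Each family of feet depends on the argument $\eta\in[\alpha,\beta]$ of one arc. We specify its remaining coordinate $u$ by

$$(u-m)^2=(\eta-\alpha)(\beta-\eta),$$

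where $m$ is the midpoint of the interval in the table. This equation has real solutions exactly when $\eta\in[\alpha,\beta]$, and they lie in the required interval. The other conditions become polynomial equations when the denominator of $F$ is cleared. Sum the squares of the equations for each family, multiply over the families, and multiply by $|x-x^0|^2$. This gives $P$.

*Surviving states give good points.* Suppose that $s$ survives, and start at $(r,r)\in\Pi_s$, where $s$ is a successor of $r$. In what follows, stop whenever $K$ is reached.

At an ordinary node, choose a surviving successor $r'$. If $r$ is at the lower predecessor, run $y$ and then $z$ up to $r'$. If it is at the upper predecessor, run $z$ and then $y$ down to $r'$.

At a fork, run $y$ up to $r'$, and then run $z$ until it equals $r'$ or $r''$. In the latter case, run $y$ down to $r''$.

Each move toward a single target has a foot behind it. So we end either in $K$ or at $\langle s,s'\rangle$ with $s'$ surviving, and we repeat. Every repetition stops at its entry foot with probability bounded below, so $K$ is reached almost surely. The same strategy works from $x^0+\varepsilon e_1$. This proves sufficiency in (ii). Assertion (i) holds because $x^0-\varepsilon e_1$ lies between $x^0$ and an entry foot.

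It remains to prove necessity in (ii).

*Step 1: leaving a plane.* The function $|x_1-x_2|\,|x_3-x_4|$ is separately convex and vanishes on $K$, so it vanishes at every good point. Thus, while one pair of a successful martingale is off its diagonal, the other stays on its diagonal and is frozen by Lemma 6(ii).

Take a good point at which one pair $(y,z)$ has $z>y$. Follow a successful martingale from it until $y=z$ or the process ends. It is then on the diagonal or at one of the finitely many entry feet of the plane. By Lemma 6(i), some entry foot $(y^*,z^*)$ satisfies

$$y^*\le y<z\le z^*.\tag{3.6}$$

Otherwise a quadrant $\{y'<y+\delta,\ z'>z-\delta\}$ would contain the starting point and none of these endpoints. In particular, the frozen pair is at a state of some node $i$, and $y,z\in\hat J_j$ for a predecessor $j$ of $i$.

Now apply this with the roles of the pairs exchanged. Let $s\in J_i$, and take a point of $\Pi_s$ that is not of the form $(t,t)$ with $t$ in the interval of a successor node of $i$. Near it, no good point has the pair of $s$ above its diagonal. Lemma 6(ii) gives:

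> (A) A successful martingale that starts in $\Pi_s$ stays there until it reaches a point $(t,t)$ with $t$ in the interval of a successor node.

*Step 2: the exact exits.* Let $s$ be at an ordinary node, and suppose it has a lower entry foot, at height $r$. The quadrant $\{y<r+1,\ z<r\}$ of $\Pi_s$ contains no point of $K$ and none of the exits in (A). It therefore contains no good point. With (3.6), this shows that the good points above the diagonal near this foot lie on the line $z=r$. The reflection $(y,z)\mapsto(-z,-y)$ exchanges the first two rows of the table, so near an upper entry foot they lie on the line $y=r$.

The graphs of the arc maps are closed. Hence these good points, as $s$ varies, can accumulate on the diagonal only at points $\langle r,s\rangle$. Exchanging the pairs again, we improve (A) to:

> (B) If all successor nodes of the node of $s$ are ordinary, the martingale stays in $\Pi_s$ until it reaches $(r',r')$ for a successor $r'$ of $s$.

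*Step 3: viability.* Let $W$ be the set of states $s\ne s_0$ for which some point $\langle r,s\rangle$ is good. Start a successful martingale at such a point $(r,r)\in\Pi_s$, with $r\in J_j$. There are three cases.

Suppose first that the node of $s$ is ordinary and has at most one outgoing arc. By reflection, we may take $j$ to be the lower predecessor. If $s$ has no successor, the half-plane $\{z<r\}$ contains no point of $K$ and no exit in (A). Then $z$ is frozen forever and the martingale ends at an entry foot, which is impossible for its mean. So $s$ has a successor $r'$. The quadrants

$$\{y<r',\ z<r\},\qquad\{y>r',\ z<r'\}$$

contain no point of $K$ and no exit in (A). The first freezes $z$ until $y=r'$, and the second then freezes $y$ until $z=r'$. Hence $(r',r')$ is good and $r'\in W$.

Suppose next that the node is ordinary and has several outgoing arcs. If no successor of $s$ is in $W$, then by (B) the martingale ends at a foot in $\Pi_s$. But $\{y>6j-1,\ z>6j-1\}$ contains $(r,r)$ and no foot, contrary to Lemma 6(i).

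Suppose finally that the node is a fork. By (B), the martingale stays in $\Pi_s$ until it ends at a foot or reaches $(r',r')$ or $(r'',r'')$.

- If $(r',r')$ is not good, the quadrant $\{y>6j-1,\ z>r''\}$ contains $(r,r)$ and none of the remaining endpoints. This is impossible.
- If $(r'',r'')$ is not good, the quadrants $\{y<6l+2,\ z<r\}$ and $\{y>r',\ z>r''\}$ contain none of the remaining endpoints. The first freezes $z$ while $y<6l+2$, and the second keeps $y\le r'$. So the martingale ends at an entry foot, which is again impossible.

Thus both successors are in $W$, and $W$ is viable.

If $x^0+\varepsilon e_1$ is good, the argument of the first case applies from that point, since $x^0$ and the entry feet lie behind it. It puts the successor of $s_0$ in $W$, so the initial state survives. □

We now program with flowcharts. A register machine has finitely many nonnegative integer registers, which it can increment, decrement and test for zero. Such machines compute all computable functions, and their halting problem is undecidable [14].

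Store the registers as the exponents of $3,5,7,11,\dots$ in an integer $n$, and put $\eta=1/n$. Incrementing the register of the prime $p$ is the map $\eta/p$. Decrementing it, when it is positive, is the map $p\eta$ on $[0,1/p]$. An *accepting node* is one with an identity loop, so that all its states survive.

For $1\le j\le p$, take an ordinary node with the loop

$$\eta\mapsto\frac{\eta}{1-p\eta},\qquad0\le\eta\le\frac1{p+1},$$

and with an arc of domain $\{1/j\}$ to an accepting node. The loop replaces $n$ by $n-p$, so $1/n$ survives at this node exactly when $n\equiv j\pmod p$.

To test a register, choose $j$ at an ordinary node and then fork. One branch checks the residue. The other continues the program as that residue requires. Only the correct choice can survive.

**Proof of Theorem 4.** By Proposition 1, one can list the rational boxes on whose closures $v\circ\gamma<0$. Thus (ii) implies (i).

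For the converse, rescale so that $E\subset[0.6,0.9]^k$. For $a\ge1$, let $c(a)$ be the unique number $2^b3^{-a}$ in $(\frac12,1)$. These numbers are dense in that interval. Hence, within $[0.6,0.9]^k$, the complement of $E$ is the union of a computable sequence of open boxes $U_m$, possibly empty, whose vertices have coordinates of the form $c(a)$.

Take an ordinary node with the loop $\eta\mapsto2\eta$ on $[0,\frac12]$ and an arc of domain $[\xi_l,1]$ to an accepting node. The number $3^{-a}$ survives there exactly when $\xi_l\le c(a)$. With the domain $[\frac12,\xi_l]$ instead, it survives exactly when $\xi_l\ge c(a)$.

Our program runs through $m=0,1,2,\dots$ and forks at each $m$. One branch goes on to $m+1$. The other chooses one of the $2k$ faces of $U_m$, computes the corresponding $a$ in the first register, and clears the other registers. It then tests whether $\xi$ lies on or beyond that face. The initial state survives exactly when $\xi$ is in no $U_m$, that is, when $\xi\in E$.

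Let $P$ and $x^0$ come from Proposition 10. Use four Brownian motions for $x$, another $k+1$ for $\xi_0\in[0,k]$ and $\xi\in[0,1]^k$, and the remaining ones for reaching the boundary. Put

$$f=-P(x,\xi)-(\xi_0-\xi_1-\dots-\xi_k)^2.$$

A successful martingale keeps $\xi_0-\xi_1-\dots-\xi_k$ equal to $0$, so all these coordinates are frozen. By Proposition 10, the point with coordinates $x^0+e_1$, $\xi$ and $\xi_0=\sum_{l\ge1}\xi_l$ is good exactly when $\xi\in E$. This gives (ii).

Now use $x^0$ in place of $x^0+e_1$. At this point $v$ takes its maximum value $0$. It is therefore affine on an open segment through the point in direction $1$ exactly when it vanishes on that segment. By Proposition 10, such a segment exists exactly when $\xi\in E$. □

**Proof of Theorem 5.** Given a register machine, form its flowchart, with no parameters and with no arc leaving the halting node. The initial state survives exactly when the machine never halts. For the payoff $-P$, this is equivalent both to $v(x^0+e_1)=0$ and to $x^0\in C_1$. This proves (i).

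For (ii), let $-P'$ be the payoff (2.1) with $p=3$ and $q=5$, in four further coordinates $x'$, and let $K'$ be its zero set. Consider the payoff $-P(x)P'(x')$ and the starting point $(x^0+e_1,0)$. By Theorem 3, the value there is $0$.

If the machine never halts, Proposition 10 gives a strategy that reaches $P=0$. Running one of the coordinates $x'$ to the boundary then completes an optimal control.

Suppose that the machine halts and that an optimal control exists. Let $(X,X')$ be its stopped process. Let $\Phi(x)\ge0$ be minus the value function for the payoff $-P$, with the fifth coordinate fixed. It is separately convex, vanishes where $P$ does, and is positive at $x^0+e_1$.

For every orthant $Q$ that misses $K'$, the function $\Phi(x)\phi_Q(x')$ is nonnegative, is separately convex, and vanishes where $PP'$ does. It therefore vanishes at all good points. So $X'$ obeys (3.3) and its mirror image up to the first time $\zeta$ at which $\Phi(X)=0$.

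Since $\Phi(X)$ is a bounded submartingale with positive initial value, with positive probability it stays positive up to and including the final time. On that event $X'$ ends in $K'$, and so leaves the origin. Apply Lemma 8 to $X'$ stopped at $\zeta$. It yields a chain on the event that this process leaves the origin, which has positive probability. This chain is adapted once the paths of the other Brownian motions are included in each $\mathcal H_\delta$, contrary to Lemma 9.

Hence an optimal control exists exactly when the machine never halts. □

## References

[1] Aumann, R. J. and Hart, S. (1986). Bi-convexity and bi-martingales. *Israel J. Math.* **54** 159–180.

[2] Blondel, V. D. and Tsitsiklis, J. N. (2000). A survey of computational complexity results in systems and control. *Automatica* **36** 1249–1274.

[3] Chandra, A. K., Kozen, D. C. and Stockmeyer, L. J. (1981). Alternation. *J. ACM* **28** 114–133.

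[4] Cox, A. M. G. and Robinson, B. A. (2022). SDEs with no strong solution arising from a problem of stochastic control. arXiv:2205.02519.

[5] Dalang, R. C. (1990). Randomization in the two-armed bandit problem. *Ann. Probab.* **18** 218–225.

[6] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications* **2**, 2nd ed., Chapter XI. Wiley, New York.

[7] Gross, R. (2022). Noise sensitivity from fractional query algorithms and the axis-aligned Laplacian. arXiv:2201.10350.

[8] Jacka, S., Warren, J. and Windridge, P. (2011). Minimizing the time to a decision. *Ann. Appl. Probab.* **21** 1795–1826.

[9] Kurganskyy, O., Potapov, I. and Sancho-Caparrini, F. (2008). Reachability problems in low-dimensional iterative maps. *Internat. J. Found. Comput. Sci.* **19** 935–951.

[10] Kurtz, T. G. (1980). The optional sampling theorem for martingales indexed by directed sets. *Ann. Probab.* **8** 675–681.

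[11] Mandelbaum, A. (1987). Continuous multi-armed bandits and multiparameter processes. *Ann. Probab.* **15** 1527–1556.

[12] Mandelbaum, A., Shepp, L. A. and Vanderbei, R. J. (1990). Optimal switching between a pair of Brownian motions. *Ann. Probab.* **18** 1010–1033.

[13] Matoušek, J. and Plecháč, P. (1998). On functional separately convex hulls. *Discrete Comput. Geom.* **19** 105–130.

[14] Minsky, M. L. (1967). *Computation: Finite and Infinite Machines.* Prentice-Hall, Englewood Cliffs, N.J.

[15] Moore, C. (1990). Unpredictability and undecidability in dynamical systems. *Phys. Rev. Lett.* **64** 2354–2357.

[16] Propp, J. G. and Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms* **9** 223–252.

[17] Speissegger, P. (1999). The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* **508** 189–211.

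[18] Tartar, L. (1993). Some remarks on separately convex functions. In *Microstructure and Phase Transition*, IMA Vol. Math. Appl. **54** 191–204. Springer, New York.

[19] Tsirelson, B. S. (1975). An example of a stochastic differential equation having no strong solution. *Theory Probab. Appl.* **20** 416–418.

[20] Vanderbei, R. J. (1992). Optimal switching among several Brownian motions. *SIAM J. Control Optim.* **30** 1150–1162.
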